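# The Depth of Inference Needed for Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for influence diagrams replace decision making by probabilistic inference. However, the maximum expected utility (MEU) under perfect recall is PSPACE-hard to compute, while approximate inference needs only an NP oracle, and it has been unclear how much this replacement can achieve. We determine the trade-off. If the decisions comprise $b$ bits, then $T$ nested layers of approximate inference estimate the MEU within a factor of essentially $2^{b/T}$, however decisions and observations are interleaved. For black-box utilities, no algorithm with $T$ layers improves the constant $1/T$ in the exponent. The optimum is attained by the proximal update of Liu and Ihler. In particular, estimating the log MEU to any fixed accuracy per decision bit lies in the polynomial hierarchy. We derive consequences for interactive proofs and stochastic satisfiability.

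## 1 Introduction

The cost of approximate *inference* in graphical models is well understood. A most probable configuration can be found with an NP oracle, and the same oracle lets a randomized algorithm estimate any marginal to small relative error [Stockmeyer, 1985, Jerrum et al., 1986]. Sequential *decision making* appears to be much harder. Solving an influence diagram with perfect recall alternates sums and maxima an unbounded number of times. The problem is PSPACE-hard [Papadimitriou, 1985], even to approximate [Shamir, 1992, Condon et al., 1997].

Liu and Ihler [2012] nevertheless showed that the two tasks share a variational form. From it they derived a proximal algorithm whose iterations are ordinary marginalizations, free of the temporal constraints on the elimination order. In a large diagram the policies cannot be tabulated, so each iteration has to call the previous one as a subroutine. The number of iterations then becomes a *depth of nested inference*. This raises two questions. How much of decision making can a bounded depth recover? And could another use of inference recover more?

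In this work, we answer both questions. Let $b$ be the total number of decision bits. Depth $T$ suffices for an approximation ratio of essentially $2^{b/T}$, with no dependence on the number of alternations, the hidden state or the tree-width. Thus a ratio of $2^{\epsilon b}$ is attainable in the polynomial hierarchy for every fixed $\epsilon>0$, although a ratio of $2^{b^{1-\epsilon}}$ is PSPACE-hard. The first ratio corresponds to a fixed error per variable in the free energy, a common scale for judging variational methods.

Our main technical result is the converse. When the utility is a black box, every depth-$T$ algorithm has ratio at least $2^{(1-o(1))b/T}$. This holds even if each layer makes polynomially many adaptive calls, on auxiliary models of its own design. The proximal update therefore has the optimal exponent at every depth, and each additional layer is strictly more powerful.

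Section 2 fixes the model. Section 3 states the main theorem and its corollaries. We prove the upper bound and extend it to additive error in Section 4, and prove the lower bound in Section 5. Sections 6 and 7 cover related work and open questions. The proofs of two combinatorial lemmas are in the appendix.

## 2 Background

### 2.1 Influence Diagrams

Let $x=(x_1,\dots,x_n)$ list the variables of an influence diagram (ID) in temporal order, with finite domains $\mathbb X_i$. The indices are split into chance nodes $R$ and decision nodes $D$. We assume perfect recall: decision $i$ observes $x_{<i}$. Chance variables that are never observed come last. We write
$$b=\sum_{i\in D}\log_2|\mathbb X_i|,$$
and assume $b\ge1$.

Let $q(x)\ge0$ be the unnormalized augmented distribution, that is, the utility $u(x)$ times the conditional probabilities of the chance nodes. A *strategy* $\delta$ consists of conditional distributions $\delta_i(x_i|x_{<i})$ for $i\in D$. With $\delta(x)=\prod_{i\in D}\delta_i(x_i|x_{<i})$,
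$$\mathrm{EU}(\delta)=\sum_x q(x)\delta(x),\qquad \mathrm{MEU}=\max_\delta \mathrm{EU}(\delta).$$
Equivalently, the MEU is obtained from $q$ by eliminating $x_n,\dots,x_1$ in turn, summing over chance variables and maximizing over decisions.

**Inputs.** An input of length $N$ lists the variables and their domains. In the *explicit* setting it also describes $q$, by tables or circuits, so that the rational number $q(x)$ is computable in polynomial time. This covers additive and multiplicative utilities, and factored POMDPs of polynomial horizon. In the *black-box* setting, $u(x)$ is supplied by an oracle.

### 2.2 Nested Inference

We use the following standard result.

**Fact 2.1** [Stockmeyer, 1985, Jerrum et al., 1986]. *Let $A$ be any oracle. Let $f(y,x)\ge0$ be rational and computable in polynomial time with oracle $A$, where $x$ ranges over strings of length polynomial in $|y|$. There is a polynomial-time algorithm with an $\mathrm{NP}^A$ oracle that takes $y$, an integer $j$ in unary and a random seed, and returns a nonnegative rational. With probability at least $1-2^{-j}$, this number is within a factor $e^{\pm1/j}$ of $\sum_x f(y,x)$. With one more level of the hierarchy, no seed is needed.*

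The result is usually stated for Boolean $f$. The general case follows by scaling $f$ up, rounding to integers, and counting the pairs $(x,m)$ with $1\le m\le f(y,x)$.

An NP oracle thus provides exact MAP inference and approximate marginalization. Conversely, either kind of inference decides satisfiability. If the weights of a model are themselves computed by inference, then inference on that model lies one level higher. This motivates our definition.

**Depth.** A *depth-$T$ algorithm* is a randomized polynomial-time algorithm with an oracle in $\Sigma_T^p$, the $T$-th level of the polynomial hierarchy (PH). In the black-box setting, both the algorithm and its oracle have access to $u$. The algorithm has *ratio* $\varrho$ if, with probability at least $2/3$, it outputs $v$ with $v\le\mathrm{MEU}\le\varrho v$.

## 3 The Depth–Accuracy Trade-off of MEU

Our main result gives the best exponent attainable at each depth.

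**Theorem 3.1.** *Fix an integer $T\ge1$.*

*(a). For every fixed $\eta>0$, in both the explicit and the black-box setting, there is a depth-$T$ algorithm that, with probability at least $1-2^{-N}$, outputs $v$ with*
$$v\le \mathrm{MEU}\le(1+\eta)\,2^{b/T}\,v .$$
*It also outputs a strategy with $\mathrm{EU}(\delta)\ge v$, as a polynomial-time program with a $\Sigma_T^p$ oracle.*

*(b). There is a sequence of IDs with $b\to\infty$ and $n\le2b$, with binary variables, independent fair coins as chance nodes, and a black-box $\{0,1\}$-valued utility, such that the following holds. On all sufficiently large members of the sequence, any given depth-$T$ algorithm fails to distinguish*
$$\mathrm{MEU}=1\qquad\text{from}\qquad \mathrm{MEU}\le 2^{-b/T+3b^{3/4}}$$
*with worst-case error probability at most $1/3$.*

*Proof.* See Section 4.1 for (a) and Section 5 for (b). □

Part (a) has several consequences for explicit problems.

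**Corollary 3.2.** *For each fixed $\epsilon>0$, a ratio below $2^{\epsilon b}$ is attained at depth $\lfloor1/\epsilon\rfloor+1$. Hence approximating the MEU of explicit IDs within $2^{\epsilon b}$ is neither PSPACE-hard nor #P-hard unless PH collapses. It is possible in deterministic polynomial time if and only if $\mathrm P=\mathrm{NP}$.*

*Proof.* Take $T=\lfloor1/\epsilon\rfloor+1$ and $1+\eta<2^{\epsilon-1/T}$. Either kind of hardness would give $\mathrm{PH}\subseteq\mathrm{BPP}^{\Sigma_T^p}\subseteq\Sigma_{T+2}^p$, using $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ [Toda, 1991]. If $\mathrm P=\mathrm{NP}$, run the algorithm of Section 4.1 with the seedless form of Fact 2.1. Conversely, any finite ratio decides whether a product of clause indicators is identically zero. □

This accuracy is close to the limit. By $\mathrm{IP}=\mathrm{PSPACE}$ [Shamir, 1992], some constant ratio is PSPACE-hard. Playing $j$ independent copies of an ID in sequence raises its MEU to the power $j$ and multiplies $b$ by $j$. So the ratio $2^{b^{1-\epsilon}}$ is PSPACE-hard for every fixed $\epsilon\in(0,1)$.

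**Corollary 3.3.** *Fix $\epsilon>0$. Suppose a language has an interactive proof, with private or public coins and polynomially many rounds, in which the prover sends $b\ge1$ bits on a fixed schedule. Suppose its completeness $c>0$ and soundness error $s$ are computable in polynomial time and satisfy $s\le2^{-\epsilon b}c$. Then the language is in $\mathrm{BPP}^{\Sigma_T^p}$ for $T=\lfloor1/\epsilon\rfloor+1$.*

*Proof.* Treat the prover's bits as decisions, the verifier's messages as observed chance variables, and its coins as hidden chance variables. Let $q$ be the probability of the coins if they are consistent with the transcript and lead to acceptance, and zero otherwise. The MEU is the maximum acceptance probability. Apply Corollary 3.2 and accept if $v>s$. □

Thus, unless PH collapses, no interactive proof for a PSPACE-complete or #P-hard language gains a constant number of bits of soundness per bit sent by the prover, however long the protocol is.

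## 4 Algorithms

### 4.1 The Proximal Update

Let $\delta^0$ be the uniform strategy, so $\delta^0(x)=2^{-b}$. Given $\delta^t$, define
$$Z_t=\mathrm{EU}(\delta^t),\qquad \tau^t(x)=q(x)\delta^t(x)/Z_t .$$
With unit proximal weight, the update of Liu and Ihler [2012, Section 4.2] is $\delta_i^{t+1}(x_i|x_{<i})=\tau^t(x_i|x_{<i})$. We need a bound that tolerates inexact marginals. Its proof is a telescoping argument in the manner of Arimoto [1972].

**Lemma 4.1.** *Let $q\not\equiv0$ and $\gamma\ge0$. Suppose the strategies $\delta^1,\dots,\delta^T$ satisfy*
$$\delta_i^{t+1}(x_i|x_{<i})\ge e^{-\gamma}\,\tau^t(x_i|x_{<i})$$
*for all $t<T$, $i\in D$ and $x$ with $q(x)>0$. Then $\mathrm{MEU}\le e^{n\gamma}\,2^{b/T}\max_{t<T}Z_t$.*

*Proof.* By induction, $\delta^t$ and $\tau^t$ are positive wherever $q$ is. Let $\rho^t(x)=\prod_{i\in R}\tau^t(x_i|x_{<i})$, using uniform conditionals after histories of probability zero. For $q(x)>0$, the chain rule gives $\tau^t(x)\le e^{n\gamma}\rho^t(x)\delta^{t+1}(x)$. That is,
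$$q(x)\le e^{n\gamma}Z_t\,\rho^t(x)\,\frac{\delta^{t+1}(x)}{\delta^t(x)} .$$
Take the geometric mean over $t<T$. The strategies telescope, and $\delta^T(x)/\delta^0(x)\le2^b$. The arithmetic–geometric mean inequality then gives, for every $x$,
$$q(x)\le e^{n\gamma}\,2^{b/T}\Big(\max_{t<T}Z_t\Big)\,\frac1T\sum_{t<T}\rho^t(x). \tag{1}$$
For any strategy $\delta$, the product $\rho^t(x)\delta(x)$ is a probability distribution. Multiply (1) by $\delta(x)$ and sum over $x$. □

**Proof of Theorem 3.1(a).** For a prefix $h$, let $Z_t(h)$ be the sum of $q(x)\delta^t(x)$ over all $x$ extending $h$. Draw $T$ independent seeds, one for each iteration, and keep them fixed. Choose an inverse polynomial $\gamma$ with $e^{(n+2)\gamma}\le1+\eta$.

Suppose that, given the earlier seeds, $\delta^t$ is computable in deterministic polynomial time with a $\Sigma_t^p$ oracle. This holds for $t=0$. With the next seed, Fact 2.1 provides estimates $\hat Z_t(h)$ using a $\Sigma_{t+1}^p$ oracle. For every $i$ and every prefix $h$ of length $i-1$, set
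$$\hat\tau_i^t(a|h)=\frac{\hat Z_t(h,a)}{\sum_{a'}\hat Z_t(h,a')}, \tag{2}$$
or use the uniform distribution if the denominator vanishes. Let $\delta_i^{t+1}=\hat\tau_i^t$ for $i\in D$. This is a valid strategy for every choice of seeds, which continues the induction. Since $T$ is fixed, all running times are polynomial.

There are only exponentially many prefixes. By a union bound, we can therefore make all $\hat Z_t(h)$ accurate within $e^{\pm\gamma/2}$ simultaneously, with probability at least $1-2^{-N}$. Then (2) is within $e^{\pm\gamma}$ of $\tau^t(a|h)$ whenever $Z_t(h)>0$.

Choose the $t<T$ that maximizes $\hat Z_t(\emptyset)$, and output $\delta^t$ and $v=e^{-\gamma/2}\hat Z_t(\emptyset)$. If $q\equiv0$, then $v=0$. Otherwise Lemma 4.1 gives
$$v\le Z_t\le\mathrm{MEU}\le e^{(n+1)\gamma}\,2^{b/T}v. \tag{3}$$
The spare factor $e^\gamma$ allows $v$ to be rounded down to a rational. □

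### 4.2 Additive Error

When the utility is a sum of many local terms, an additive guarantee is more informative. We obtain one when no chance variable has much influence.

**Theorem 4.2.** *Suppose the chance variables have no parents, and have given distributions $p_i$. Let $U$ be an integer-valued utility, computable in polynomial time, with $|U|\le N$. Suppose changing only $x_i$, for $i\in R$, changes $U$ by at most a given integer $c_i\le 2N$, and let $\sigma^2=\sum_{i\in R}c_i^2>0$. Write $\mathrm{OPT}=\max_\delta\mathbb E\,U$. For each fixed $T$, a depth-$T$ algorithm outputs, with probability at least $1-2^{-N}$, a number $v'$ with*
$$v'\le\mathrm{OPT}\le v'+\sigma\sqrt{b/T}.$$
*It also outputs a depth-$T$ decision procedure with expected utility at least $v'$.*

*Proof.* Choose $\lambda$ with $e^\lambda$ rational and $2\le\lambda\sigma\sqrt{T/b}\le3$. Let $p(x)=\prod_{i\in R}p_i(x_i)$. Run the preceding algorithm on $q=p\,e^{\lambda U}$, with $(2n+1)\gamma\le0.3/T$. Let $t$ and $v$ be as in (3). Jensen's inequality shows that the MEU of $q$ is at least $e^{\lambda\mathrm{OPT}}$, so
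$$\ln v\ge\lambda\,\mathrm{OPT}-(b/T)\ln2-(n+1)\gamma. \tag{4}$$

Let $\hat\tau$ be the distribution with conditionals (2). It satisfies $\hat\tau\le e^{n\gamma}\tau^t$ pointwise. By the chain rule for relative entropy,
$$\kappa:=\sum_{i\in R}\mathbb E_{y\sim\hat\tau}\,\mathrm{KL}\big(\hat\tau_i^t(\cdot|y_{<i})\,\|\,p_i\big)\le\mathrm{KL}(\hat\tau\,\|\,p\,\delta^t)\le n\gamma+\lambda\,\mathbb E_{\hat\tau}U-\ln v. \tag{5}$$

The decision procedure maintains an imagined history $y$, using the coupling of Marton [1986]. At a decision node it draws $y_i\sim\hat\tau_i^t(\cdot|y_{<i})$ and plays $x_i=y_i$. At a chance node it draws $y_i$, given $x_i$, from a maximal coupling of $\hat\tau_i^t(\cdot|y_{<i})$ and $p_i$. For hidden variables this step is needed only in the analysis.

Then $y\sim\hat\tau$, and $x$ and $y$ differ only at chance nodes. The Pinsker and Cauchy–Schwarz inequalities give
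$$\mathbb E\,|U(x)-U(y)|\le\sum_{i\in R}c_i\Pr[x_i\ne y_i]\le\sigma\sqrt{\kappa/2}\le\frac\kappa\lambda+\frac{\lambda\sigma^2}8 .$$
By (5), $\mathbb E\,U(x)\ge v':=(\ln v-n\gamma)/\lambda-\lambda\sigma^2/8$. The procedure is a mixture of strategies, so $v'\le\mathrm{OPT}$. By (4),
$$\mathrm{OPT}-v'\le\frac b{T\lambda}+\frac{\lambda\sigma^2}8\le\frac34\,\sigma\sqrt{b/T}.$$
The remaining slack absorbs rounding and sampling errors. □

**Stochastic Satisfiability.** In stochastic MAX-SAT, decision variables alternate with fair coins, and $U$ counts satisfied clauses. Condon et al. [1997] proved that it is PSPACE-hard to approximate within some constant factor. Suppose there are $m$ clauses of at most three literals, and each coin occurs in at most $\Delta$ clauses. Then $b\le3m$, $\sigma^2\le3\Delta m$ and $\mathrm{OPT}\ge m/2$. Theorem 4.2 gives relative error $\epsilon$ at depth $O(\Delta/\epsilon^2)$. So their theorem has no bounded-occurrence version unless $\mathrm{PH}=\mathrm{PSPACE}$.

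## 5 A Matching Lower Bound

Lower bounds against PH usually rest on alternating existential and universal quantifiers. An ID has sums and maxima but no universal quantifier, and it cannot simulate one in the black-box setting [Fortnow and Sipser, 1988]. We instead construct *decoys*: subproblems of very small value that pass every short existential test at least half as often as subproblems of value one. We then show that each stage of decoys costs one layer of inference.

### 5.1 The Diagrams

For an integer $k\ge1$, set
$$W=2^k,\qquad L=k^2,\qquad Q=2^{k^2},\qquad K=4WQ,\qquad M=W^3 .$$
A *stage* consists of the following variables, in order:

1. a decision in $[M]$, called the *slot*;
2. $L$ rounds, each with a decision $a_i\in[K]$ followed by a uniform chance outcome $r_i\in[Q]$;
3. a decision in $[M]$, called the *tag*.

Let $\Gamma_0$ be a single decision in $[M]$, and let $\Gamma_d$ be $\Gamma_{d-1}$ followed by one stage. All domain sizes are powers of two, so the variables can be split into bits without changing the MEU. The diagram $\Gamma_T$ has $Tk^4$ chance bits and
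$$b=3k+T(k^4+k^3+2k^2+6k). \tag{6}$$

**Slot Tables.** A *path* is a sequence $\ell=(a_1,r_1,\dots,a_L,r_L)$. A *node* is a prefix of a path that ends in a decision. A *slot table* is a $\{0,1\}$-valued function of a path and a tag. Its *value* is the MEU of steps 2 and 3 with this function as the utility.

We define two distributions on slot tables. Each draws a set $S$ of paths and, independently, a uniform $\mathrm{tag}(\ell)\in[M]$ for every path $\ell$. The table equals one exactly at the pairs $(\ell,\mathrm{tag}(\ell))$ with $\ell\in S$.

- *Winning tables, $\mu$.* Draw a deterministic strategy $f$ for the $L$ rounds, with an independent uniform action at every history. Let $S=S_f$ be the set of paths that follow $f$.
- *Decoy tables, $\nu$.* Draw an independent uniform prediction $\pi(v)\in[Q]$ at every node $v$. Let $S=S_\pi$ be the set of paths whose outcomes differ from the predictions in at most $k$ rounds.

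A winning table has value one. In a decoy, each outcome matches its prediction independently with probability $1/Q$, whatever the strategy. So every decoy has value at most
$$\beta=2^LQ^{-(L-k)}=2^{-(k^4-k^3-k^2)}. \tag{7}$$

A DNF has *width* at most $w$ if each of its terms has at most $w$ literals, and likewise for the clauses of a CNF. The number of terms or clauses is unrestricted.

**Lemma 5.1.** *For every DNF $g$ of width at most $W$ in the entries of a slot table, $\mu(g=1)\le2\,\nu(g=1)$.*

*Proof.* See Appendix A. □

### 5.2 Removing One Layer

Let $J$ be the set of complete plays of $\Gamma_{d-1}$, so that a utility for $\Gamma_{d-1}$ is a vector $z\in\{0,1\}^J$. A utility for $\Gamma_d$ assigns a slot table to every *site* $(j,m)\in J\times[M]$.

We define a random map $\Phi$ from the former to the latter. Let $\alpha=1/(32W)$. Independently, each site is

- *live* with probability $\alpha$, and draws a table from $\mu$;
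- a *decoy* with probability $(1-\alpha)/2$, and draws a table from $\nu$;
- *empty* otherwise, and receives the zero table.

The utility $\Phi(z)$ uses these tables, except that a live site $(j,m)$ with $z_j=0$ gets the zero table. The random choices do not depend on $z$.

Call a utility for $\Gamma_d$ *high* if its MEU is one, and *low* if its MEU is at most $d\beta$. For $d\le T$, every $j$ has a live site except with probability
$$|J|(1-\alpha)^M\le2^{O(Tk^4)}e^{-W^2/32}=o(1).$$
In that case, the last stage after play $j$ has value one if $z_j=1$, and at most $\beta$ if $z_j=0$. Hence
$$\Pr[\Phi\text{ maps high utilities to high, and low to low}]=1-o(1). \tag{8}$$

A *certificate* for a Boolean function at $z$ is a set of coordinates such that every input agreeing with $z$ on that set has the same function value as $z$.

**Lemma 5.2.** *Let $F$ be a DNF of width at most $w$, where $1\le w\le W$, in the entries of a utility for $\Gamma_d$. For every $z\in\{0,1\}^J$ and integer $s\ge1$, with probability at least $1-2^{-s}$, the function $F\circ\Phi$ has a certificate at $z$ of size at most $w^2s$.*

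*Proof.* See Appendix B. □

**Proof of Theorem 3.1(b).** Define a $(1,w)$-*formula* to be a DNF of width at most $w$. A $(d,w)$-*formula* is an OR of at most $2^w$ negated $(d-1,w)$-formulas. A $(d,w)$-*tree* is a decision tree of height at most $w$ whose queries are $(d,w)$-formulas. Such a tree contains at most $2^{wd}$ DNFs.

We use the standard translation of oracle machines into formulas [Furst et al., 1984]. A polynomial-time predicate reads polynomially many entries of $u$, so together with the innermost existential quantifier it is a DNF of polynomial width. Each further quantifier adds one level. Thus a depth-$T$ algorithm on $\Gamma_T$, with its coins fixed, is a $(T,w)$-tree with $w=\mathrm{poly}(k)$.

Say that $\Gamma_d$ is *solvable* if some random $(d,\mathrm{poly}(k))$-tree distinguishes high from low utilities, with error at most $1/3+o(1)$ on each one. Here $k\to\infty$ along any fixed infinite sequence. We show that $\Gamma_T$ is not solvable. Throughout, we take $s=wT+k$, and note that $w\le W$ for large $k$.

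*If $\Gamma_d$ is solvable and $2\le d\le T$, then $\Gamma_{d-1}$ is solvable.* Draw the $(d,w)$-tree and, independently, $\Phi$. For each DNF $F$ in the tree, let $F'$ be the conjunction of all clauses in $z$ of width at most $w^2s$ that are implied by $F\circ\Phi$. Then $F'(z)=F(\Phi(z))$ whenever $F\circ\Phi$ has a certificate at $z$ of size at most $w^2s$.

Replace every $F$ by $F'$. An OR of negated CNFs is a DNF, so the result is a $(d-1,w^2s)$-tree in $z$. Fix any $z$. By Lemma 5.2 and a union bound, the new tree at $z$ agrees with the old tree at $\Phi(z)$, except with probability $2^{wd-s}\le2^{-k}$. By (8), its error is at most $1/3+o(1)$.

*$\Gamma_1$ is not solvable.* Draw a $(1,w)$-tree and $\Phi$, and consider $z=0\in\{0,1\}^M$. With probability at least $1-2^{-k}$, every query composed with $\Phi$ has a certificate at $0$ of size at most $w^2s$. The certificates along the branch taken at $0$ then fix the output, and they involve at most $w^3s$ coordinates.

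Let $e_j$ be an independent, uniformly random unit vector. The outputs at $\Phi(0)$ and $\Phi(e_j)$ differ with probability at most $2^{-k}+w^3s/M=o(1)$. But $0$ is low and $e_j$ is high for $\Gamma_0$. By (8), solvability would make the outputs differ with probability at least $1/3-o(1)$, a contradiction.

So, for all large $k$, a depth-$T$ algorithm cannot distinguish $\mathrm{MEU}=1$ from $\mathrm{MEU}\le T\beta$ on $\Gamma_T$. Finally, (6) and (7) give, for large $k$,
$$b/T+\log_2(T\beta)\le2k^3+3k^2+9k+\log_2T\le3k^3\le3b^{3/4}.\qquad\square$$

## 6 Related Works

The update in Section 4.1 is a form of expectation maximization for control [Dayan and Hinton, 1997]. It is also studied as reward-weighted regression, whose global convergence was proved by Štrupl et al. [2022], and as success conditioning [Russo, 2026]. The same recursion is the biased-continuation attack of Berman et al. [2018], who run it to constant depth to bias coin-flipping protocols, using a related product inequality. Rates of order $1/T$ for such updates go back to Arimoto [1972]. We do not claim the update or that style of analysis as new. Our contributions are the resulting bounds on the complexity of MEU and the matching lower bound against all algorithms of equal depth.

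Earlier reductions to NP oracles restrict either the alternation or the number of decisions. Xue et al. [2016] approximate marginal MAP, which has one block of decisions. A constant number of rounds can be collapsed [Babai and Moran, 1988]. Results on provers that send few bits [Goldreich and Håstad, 1998, Goldreich et al., 2002] allow many rounds, but their general simulations take time exponential in $b$. Drucker [2011] and Arnon et al. [2022] prove hardness of approximation for stochastic constraint satisfaction with few rounds.

Aiello et al. [1990] separate interactive proofs from PH relative to an oracle. By Theorem 3.1(a), no such separation survives at gap $2^{\epsilon b}$, and part (b) locates the level needed there. Our proof follows the method of random restrictions and projections [Furst et al., 1984, Håstad, 1986, Rossman et al., 2015]. The last step of Lemma 5.2 adapts the encoding argument of Razborov [1995]. The second moment calculation in Lemma 5.1 is in the spirit of Mossel et al. [2022].

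## 7 Conclusion

Under perfect recall, $T$ layers of inference determine the log MEU to within essentially $1/T$ bit per decision bit, and no black-box method has a better constant. Both the recall assumption and the black-box restriction matter. Without perfect recall, and with policies too large to tabulate, a constant ratio is NEXP-hard already for constant $b$ [Feige and Kilian, 2000]. An unconditional lower bound for explicit diagrams would imply $\mathrm P\ne\mathrm{NP}$, by Corollary 3.2.

Several questions remain open. Our lower bound does not cover oracles for *exact* marginalization. The degree of the polynomial running time in Theorem 3.1(a) grows with $T$. We also do not know whether the rate $1/\sqrt T$ in Theorem 4.2 is optimal.

## Appendix A: Proof of Lemma 5.1

**Monotone Tests.** Let $\mathcal F$ be a family of sets of paths, each of size at most $W$. Say that $S$ *covers* if it contains a member of $\mathcal F$. We first show
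$$\Pr_f[S_f\text{ covers}]\le\tfrac32\Pr_\pi[S_\pi\text{ covers}]. \tag{9}$$
Write $c$ for the left side, and assume $c>0$.

For each $f$ such that $S_f$ covers, fix a member $P_f\subseteq S_f$ of $\mathcal F$. Let $V_f$ be the set of nodes on the paths of $P_f$. For $v\in V_f$, let $h_f(v)$ be an outcome taken at $v$ by the largest number of paths of $P_f$.

Follow any path of $P_f$. Whenever it takes an outcome other than $h_f(v)$, the number of paths of $P_f$ that share its prefix is at least halved. This happens at most $\log_2W=k$ times. Hence, if $\pi=h_f$ on $V_f$, then $P_f\subseteq S_\pi$.

Define
$$Y(\pi)=\mathbb E_f\Big[\mathbf 1\{S_f\text{ covers}\}\;Q^{|V_f|}\;\mathbf 1\{\pi=h_f\text{ on }V_f\}\Big].$$
Then $\mathbb E\,Y=c$, and $Y(\pi)>0$ implies that $S_\pi$ covers. For an independent copy $f'$ of $f$,
$$\mathbb E\,Y^2\le\mathbb E_{f,f'}\Big[\mathbf 1\{S_f\text{ and }S_{f'}\text{ cover}\}\;Q^{|V_f\cap V_{f'}|}\Big]. \tag{10}$$

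Fix $f$. If $V_f$ is empty, the power of $Q$ in (10) equals one. Otherwise $V_f$ is a rooted tree. Each node $v$ has at most $W$ children, which have the form $(v,r,f(v,r))$ with distinct $r$.

Call a node of $V_f$ *open* if $f'$ chooses its last action at the preceding history. Distinct nodes of $V_f$ have distinct preceding histories, so they are open independently, each with probability $1/K$. Let $n_v$ count the descendants of $v$, including $v$, whose entire path from $v$ is open. Then $|V_f\cap V_{f'}|\le n_{\mathrm{root}}$.

Put $\phi_v=\mathbb E_{f'}Q^{n_v}$. By induction from the leaves, $\phi_v\le1+1/W$, because
$$\phi_v=1-\frac1K+\frac QK\prod_{v'\text{ child of }v}\phi_{v'}\le1+\frac1{4W}\Big(1+\frac1W\Big)^W\le1+\frac1W .$$
So (10) is at most $\frac32c$. By the Cauchy–Schwarz inequality, $\Pr[Y>0]\ge(\mathbb E\,Y)^2/\mathbb E\,Y^2\ge\frac23c$. This proves (9).

**Negative Literals.** Fix the tags. Call a term of $g$ *clean* if all of its positive literals, and none of its negative literals, are at entries of the form $(\ell,\mathrm{tag}(\ell))$. A clean term is satisfied exactly when $S$ contains the paths of its positive literals. Apply (9) to these sets of paths and average over the tags:
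$$\Pr_\mu[\text{some clean term is satisfied}]\le\tfrac32\,\nu(g=1).$$

Under $\mu$, the table is determined by $f$ and the tags of the paths in $S_f$. Condition on these, suppose $g=1$, and fix a satisfied term. This term is clean unless one of its negative literals is at $(\ell,\mathrm{tag}(\ell))$ for some $\ell\notin S_f$. Those tags are still uniform, so this has probability at most $W/M\le1/4$. Therefore $\frac34\mu(g=1)\le\frac32\nu(g=1)$. □

## Appendix B: Proof of Lemma 5.2

Let $X=\Phi(z)$, and let $X_\xi$ be its table at site $\xi$. If $F(X)=1$, a satisfied term gives a certificate of size at most $w$. It remains to treat the case $F(X)=0$.

For a live site $\xi=(j,m)$, let its *alternative* $A_\xi$ be the table it would hold if $z_j$ were flipped. At other sites put $A_\xi=\bot$. The pairs $(X_\xi,A_\xi)$ are independent, and we call their collection a *configuration*.

A term is *repairable* in a configuration if, at every site it mentions, its literals there are all satisfied by $X_\xi$ or all satisfied by $A_\xi$. For a term $C$, let $B(C)$ be the set of sites at which $X$ violates $C$. Let $E$ be the event that $F(X)=0$ and there are $ws$ repairable terms whose sets $B(C)$ are pairwise disjoint.

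**Step 1: If there is no small certificate, then $E$ holds.** Suppose we have found fewer than $ws$ such terms. Let $I\subseteq J$ consist of the first coordinates of the sites in their sets $B(C)$. Then $|I|\le w^2s$, so $I$ is not a certificate. Some $z'$ therefore agrees with $z$ on $I$ and has $F(\Phi(z'))=1$. A term satisfied by $\Phi(z')$ is repairable, and $X$ violates it only at sites $(j,m)$ with $j\notin I$. Add it to the collection and repeat.

It now suffices to show $\Pr[E]\le2^{-s}$.

**Step 2: Replacing winning alternatives by decoys.** At a site $(j,m)$ with $z_j=0$, we change the law of the pair as follows. Here $0$ denotes the zero table.

| Pair $(X_\xi,A_\xi)$ | Original probability | New probability |
|---|---|---|
| (sample of $\nu$, $\bot$) | $(1-\alpha)/2$ | $(1-\alpha)/2$ |
| $(0,\bot)$ | $(1-\alpha)/2$ | $(1-3\alpha)/2$ |
| ($0$, sample of $\mu$) | $\alpha$ | $0$ |
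| ($0$, sample of $\nu$) | $0$ | $2\alpha$ |

We claim that this does not decrease $\Pr[E]$. Fix the pairs at all other sites. The first row is unchanged, so consider $X_\xi=0$. This fixes $X$, and hence every set $B(C)$.

If $E$ holds with $A_\xi=\bot$, it holds for every $A_\xi$, and its probability is unchanged. Otherwise, any collection of terms witnessing $E$ has exactly one member $C$ with $\xi\in B(C)$. The only requirement that this collection places on $A_\xi$ is to satisfy the literals of $C$ at $\xi$. So $E$ holds exactly when $A_\xi\ne\bot$ and $g(A_\xi)=1$, for some DNF $g$ of width at most $w$. Lemma 5.1 gives $\alpha\,\mu(g=1)\le2\alpha\,\nu(g=1)$, which proves the claim.

Make this change at every site with $z_j=0$, one at a time. Afterwards, for every site $\xi$ and every table $H$,
$$\Pr[A_\xi=H]\le\frac1{4W}\,\Pr\big[(X_\xi,A_\xi)=(H,\bot)\big]. \tag{11}$$
Indeed, if $z_j=0$, the ratio of the two probabilities is at most $4\alpha/(1-\alpha)$. If $z_j=1$, the only alternative is $H=0$, and the ratio is $2\alpha/(1-\alpha)$. Both are at most $8\alpha=1/(4W)$. From now on, all probabilities refer to the new law.

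**Step 3: Encoding.** Order the terms of $F$. Given a configuration $\omega\in E$ of positive probability, put $\omega_1=\omega$. For $i=1,\dots,s$, let $C_i$ be the first repairable term in $\omega_i$, and let $B_i=B(C_i)$. Obtain $\omega_{i+1}$ from $\omega_i$ by setting $A_\xi=\bot$ at every site mentioned by $C_i$.

Fewer than $ws$ sites have been altered before step $i$. So one of the terms witnessing $E$ is still repairable, and $C_i$ exists. Each $B_i$ is nonempty, since $F(X)=0$. Also, $B_{i'}$ contains no site of $C_i$ when $i'>i$.

Let $\omega_i^*$ be $\omega_i$ with $(X_\xi,A_\xi)$ replaced by $(A_\xi,\bot)$ at every site of $B_i\cup\dots\cup B_s$. We encode $\omega$ by $\omega^*=\omega_1^*$ and $s$ pieces of advice. The $i$-th piece gives $B_i$, as a subset of the sites of $C_i$, and the tables $X_\xi$ for $\xi\in B_i$.

This encoding is injective. In $\omega_i^*$, each site offers a subset of the tables it offers in $\omega_i$, so no term before $C_i$ is repairable. The term $C_i$ is repairable: the sites of $B_i$ offer their alternatives, and its other sites still offer $X_\xi$. Thus $\omega_i^*$ determines $C_i$. The advice then determines $B_i$ and the original pairs on $B_i$. Writing $(X_\xi,\bot)$ at every site of $C_i$ produces $\omega_{i+1}^*$, and decoding continues. Outside $\bigcup_iB_i$, the configurations $\omega$ and $\omega^*$ agree.

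By independence,
$$\Pr[\omega]=\Pr[\omega^*]\prod_{i=1}^s\prod_{\xi\in B_i}\frac{\Pr[\omega_\xi]}{\Pr[\omega_\xi^*]},$$
where $\omega_\xi$ denotes the pair at site $\xi$. The denominators are positive by (11).

Fix $\omega^*$ and the first $i-1$ pieces of advice, which determine $C_i$. For a site $\xi\in B_i$, summing its ratio over the possible tables $X_\xi$ gives at most $1/(4W)$, by (11). Summing also over the nonempty sets $B_i$, the $i$-th piece of advice contributes at most
$$\Big(1+\frac1{4W}\Big)^w-1\le e^{1/4}-1<\frac12 .$$
Sum over the pieces from last to first, and then over $\omega^*$. This gives $\Pr[E]\le2^{-s}$. □
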